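# Differentially Private Confidence Intervals with an Unknown Convergence Rate and Non-Negligible Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to turn a black-box differentially private estimator into a confidence interval (CI). The subsampling method of Shoham, Shenfeld, Velner-Harris and Ligett does this when the convergence rate is known and the privacy noise is asymptotically negligible. We remove both requirements. For any private estimator with a continuous limiting distribution, at an arbitrary unknown rate, we estimate that distribution consistently and construct asymptotically valid and tight CIs, at no additional privacy cost. If the rate is regularly varying, the length can be brought arbitrarily close to that of an oracle who knows the rate, with probability arbitrarily close to one. A variant remains valid when there is no limiting distribution at all. We also prove that the remaining gap to the oracle cannot be closed. In a threshold estimation problem, every interval that is within a constant factor of the oracle length with probability tending to one has, at some regularly varying rate, coverage tending to zero along a subsequence.

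## 1 Introduction and related work

A confidence interval built around an estimator needs two pieces of information about the estimator's error: its shape and its scale. Subsampling [2] learns the shape by recomputing the estimator on small parts of the data. The scale is then carried over to the full sample by a convergence rate $\tau_n$, which the analyst must supply.

**Differential privacy** Private resampling methods include the bag of little bootstraps [3], the bootstrap [4], and the $m$-out-of-$n$ bootstrap [5]. Our starting point is the general method `PrivSub` of Shoham et al. [1]. Their main result (Theorem 3.3 and Corollary 3.4) is that private subsampling consistently estimates the limiting distribution of a statistic and gives asymptotically valid and tight CIs. It requires that:

1. the rate $\tau_n$ is known; and
2. the private estimator is *$\tau_n$-consistent*, meaning that it differs from the non-private statistic by $o_p(1/\tau_n)$.

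They leave data-driven rates as an open direction, and regard dominant noise as outside the reach of their framework. The later one-shot method of Pandey et al. [6] lowers the privacy cost of resampling, but also uses a known rate and negligible noise. The parametric bootstrap [7] accounts for the noise by simulating from a model of the data.

Both requirements fail in simple problems. Suppose records in $[-1,1]$ have mean $\mu$ and variance $\sigma^2>0$, and we estimate $\mu^2$ by the squared sample mean plus $\mathrm{Lap}(4/(n\varepsilon))$ noise. If $\mu\ne0$, the rate is $\sqrt n$. If $\mu=0$, the rate is $n$ and the limit is $\sigma^2\chi_1^2+\mathrm{Lap}(4/\varepsilon)$. So the rate depends on the unknown distribution, and the noise can survive in the limit.

Unknown rates have been studied without privacy. Bertail, Politis and Romano [8] estimate rates such as $n^\beta$, and Dong, Otsu and Taylor [9] allow logarithmic factors. Hall, Jing and Lahiri [10] and Zhang et al. [11] extrapolate the scale from smaller sample sizes, under a strengthened form of slow variation. The HulC [12] needs no rate. It does need the limit to have mass on both sides of the target, or else to be unimodal, and its length is in general a constant factor away from the oracle's.

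**Our approach** We learn the shape and the scale from separate records (Algorithm 1). A pilot on $o(n)$ records finds a suitable subsample size and estimates the shape. We then form a scale statistic $B$ from a number of further calls that stays bounded in probability. This statistic is not consistent, and Section 4 shows that in general none is. However, the limiting law of the error divided by $B$ depends only on the shape, so the pilot can calibrate it.

> **Algorithm 1: `PrivShape`**
>
> **Input:** $n$ records, a private estimator $\mathcal M=(\mathcal M_k)_{k\ge1}$, a level $\alpha\in(0,1)$, and a design: *split*, or *extrapolation* with tolerance $\eta\in(0,1)$.
>
> Every call to $\mathcal M_k$ uses the next $k$ unused records. A *pair of size $k$* consists of two calls to $\mathcal M_k$, and its *gap* is the absolute difference of the outputs. The functions $s$, $G$ and $\Delta$ are defined in Section 2.1.
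>
> 1. Set $L=\lfloor n^{1/4}\rfloor$. For each $k\le L$, draw $L$ pairs $(Y_{k,i},Y'_{k,i})$ of size $k$. Let $\hat s_k$ be $s$ applied to their gaps.
> 2. Let $m$ be the largest $k\le L$ with $\hat s_k\ge\sqrt{\hat s_L}$, or $1$ if there is none. Set $\bar\theta=Y_{L,1}$.
> 3. Let $\hat U$ be the empirical CDF of $(Y_{m,i}-\bar\theta)/\hat s_m$, $i\le L$.
> 4. Compute a center and a scale.
>    - *Split.* Set $K=0$ and $N=\lfloor (n-L^2(L+1))/2\rfloor$. Draw a pair $(\tilde\theta,\tilde\theta')$ of size $N$, and set $B=s(|\tilde\theta-\tilde\theta'|)$.
>    - *Extrapolation.* Let $K$ be the smallest integer in $[1,L]$ with $\Delta_K(\hat U)\le\eta$, or $L$ if there is none. Set $N=\lceil(1-\eta)n\rceil$ and $Q=\lceil 8K/\eta\rceil$. Let $\tilde\theta$ be one output of $\mathcal M_N$. For $l=1,2$, let $B_l$ be $s$ applied to the gaps of $K$ pairs of size $N_l=\lfloor N/Q^l\rfloor$. Set $B=B_1^2/B_2$.
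> 5. Set $\hat F(x)=G_{K,\hat U}(x/B)$ and **return**
> $$I_n=\big[\tilde\theta-\hat F^{-1}(1-\alpha/2),\ \tilde\theta-\hat F^{-1}(\alpha/2)\big].$$

Normalizing by an inconsistent scale is the idea behind studentized subsampling [2] and batch $t$-statistics [13]. The ratio $B_1^2/B_2$ follows [10]. Here the ratio $Q$ of block sizes stays bounded, which is why ordinary regular variation suffices.

**Contributions** `PrivShape` is as private as the estimator it calls (Theorem 3.1). We place no condition on the size of the noise. The guarantees are as follows.

| Assumption on the private estimator | Limiting coverage | Length |
|---|---|---|
| Tight, non-degenerate error at an arbitrary unknown rate (Theorem 3.4) | at least $1-\alpha$ | $O_p(1/\tau_N)$, $N\sim n/2$ |
| Continuous limit at an arbitrary unknown rate (Theorem 3.2) | $1-\alpha$ | $O_p(1/\tau_N)$, $N\sim n/2$ |
| Continuous limit at an unknown regularly varying rate (Theorem 3.2, Corollary 3.3) | $1-\alpha$ | arbitrarily near the oracle's |

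Theorem 3.2 also gives the uniform CDF convergence of [1, Theorem 3.3] without requirements 1 and 2. Section 4 shows that the tolerance $\eta$ cannot be zero and that the regularity condition cannot be dropped, even for non-private procedures that see all the data.

## 2 Preliminaries and notation

Records are drawn i.i.d. from a distribution $P$ on $\Omega$, and $\theta^*\in\mathbb R$ is the quantity of interest. An estimator is a sequence of randomized maps $\mathcal M_k:\Omega^k\to\mathbb R$. We write $E_k=\mathcal M_k(\boldsymbol\omega)-\theta^*$ for its error on $k$ records, $E_k'$ for an independent copy, and $F_k$ for the CDF of $E_k$. The error includes both sampling and privacy noise.

A *rate* is a positive non-decreasing sequence $\tau_k\to\infty$, which may depend on $P$. It is *regularly varying* if, for some $\beta\ge0$, $\tau_{\lfloor\lambda k\rfloor}/\tau_k\to\lambda^\beta$ for all $\lambda>0$. We write $\|\cdot\|$ for the supremum norm, $|I|$ for the length of an interval, and $F^{-1}(p)=\inf\{x:F(x)\ge p\}$.

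**Definition 2.1 (Valid and tight CIs).** Intervals $I_n$ are *asymptotically valid* if $\liminf\mathbb P(\theta^*\in I_n)\ge1-\alpha$. They are *asymptotically tight* if $\limsup\mathbb P(\theta^*\in I_n)\le1-\alpha$.

**Definition 2.2 (Assumptions on the estimator).** The estimator has a *continuous limit* $U$ at rate $\tau$ if $\tau_kE_k$ converges in distribution to a continuous CDF $U$. It has *tight, non-degenerate error* at rate $\tau$ if
$$\lim_{t\to\infty}\limsup_{k\to\infty}\Big[\mathbb P(\tau_k|E_k|>t)+\mathbb P\big(\tau_k|E_k-E_k'|\le 1/t\big)\Big]=0.\tag{1}$$

The first property implies the second. If a non-private statistic has a continuous limit and $\mathcal M$ is $\tau_n$-consistent for it, as in [1], then $\mathcal M$ has the same limit by Slutsky's theorem.

A rate is determined only up to a constant factor. When there is a continuous limit, we fix that factor by
$$\mathbb E\,e^{-|Z-Z'|}=1/2,\qquad Z,Z'\sim U\text{ independent}.\tag{2}$$
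This loses no generality, because $t\mapsto\mathbb E e^{-|Z-Z'|/t}$ increases continuously and strictly from $0$ to $1$.

We use two classical facts.

- *Pólya's theorem.* Weak convergence to a continuous CDF is uniform. In particular, for a continuous CDF $V$, the map $(a,b)\mapsto V(a\,\cdot+b)$ is continuous in $\|\cdot\|$ on $a>0$.
- *The DKW inequality* [14]. The empirical CDF of $L$ i.i.d. variables is more than $t$ from their CDF in $\|\cdot\|$ with probability at most $2e^{-2Lt^2}$.

### 2.1 Scale statistics

For $d_1,\dots,d_K\ge0$, let $s(d_1,\dots,d_K)$ be the unique $t>0$ with
$$\frac1K\sum_{i=1}^K e^{-d_i/t}=\frac12 .$$
It exists when fewer than half of the $d_i$ are zero; otherwise set $s=1$. On $(0,\infty)^K$, the function $s$ is continuous and homogeneous of degree one.

Given a CDF $V$, let $Z,Z'\sim V$ be independent, and let $D_1,D_2,\dots$ be further independent copies of $|Z-Z'|$. Define
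$$S_0=s(|Z-Z'|),\qquad S_K=\frac{s(D_1,\dots,D_K)^2}{s(D_{K+1},\dots,D_{2K})}\quad(K\ge1),$$
$$G_{K,V}(x)=\mathbb P(Z/S_K\le x),\qquad \Delta_K(V)=\mathbb E\sup_x\big|G_{K,V}(x/S_K)-V(x)\big|.$$
For $V=\hat U$ these are finite sums that need no further access to the data.

### 2.2 Differential privacy

A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\boldsymbol\omega)\in A)\le e^\varepsilon\,\mathbb P(\mathcal A(\boldsymbol\omega')\in A)+\delta$ for all events $A$ and all datasets $\boldsymbol\omega,\boldsymbol\omega'$ that differ in one record. The parameters $\varepsilon$ and $\delta$ are fixed throughout, and $\delta=0$ is allowed.

## 3 Privacy and accuracy of `PrivShape`

The pilot (steps 1–3) uses $L^2(L+1)\le2n^{3/4}$ records. The pairs in the extrapolation design use at most $4Kn/Q\le\eta n/2$ records, and $Q\le9L/\eta$. So all blocks fit and are non-empty once $n$ exceeds a threshold depending only on $\eta$, which we assume.

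**Privacy** No splitting of the budget is needed.

**Theorem 3.1.** *If every $\mathcal M_k$ is $(\varepsilon,\delta)$-DP, then the list of all outputs drawn by `PrivShape` is $(\varepsilon,\delta)$-DP.*

*Proof.* This is parallel composition. Take two datasets that differ in record $i$. The block used by a call is determined by the earlier outputs, so the outputs preceding the call that reads record $i$, if there is one, have the same law under both datasets. Condition on them. That call is $(\varepsilon,\delta)$-DP, and everything after it is a randomized function of its output and of records on which the datasets agree. ∎

Since each record enters at most one call, a locally private estimator also remains locally private.

**Validity and tightness** The following is our main result.

**Theorem 3.2.** *Suppose that $\mathcal M$ has a continuous limit $U$ at some rate $\tau$, normalized by (2). The algorithm knows neither $U$ nor $\tau$.*

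*(a) $\|\hat U-U\|\xrightarrow{p}0$.*

*(b) In the split design, $\hat F(\tilde\theta-\theta^*)\xrightarrow{d}\mathrm{Unif}[0,1]$. For every $\alpha$, the interval $I_n$ is asymptotically valid and tight, and $|I_n|=O_p(1/\tau_N)$.*

*(c) If $\tau$ is regularly varying, the conclusions of (b) hold in the extrapolation design for every $\eta\in(0,1)$. Moreover,*
$$\limsup_{n\to\infty}\ \mathbb E\|\hat F-F_N\|\le\eta .$$

The tolerance $\eta$ does not affect the limiting coverage. In (b), the length is $O_p(1/\tau_n)$ whenever $\tau_{2k}=O(\tau_k)$.

We give the proof in Appendices A.1 and A.2. The first obstacle is that subsampling needs a size $m\to\infty$ at which the centering error is negligible, and no deterministic choice works for all slowly growing rates. Step 2 finds such a size from the data. The second obstacle is the unknown scale. It cancels from $(\tilde\theta-\theta^*)/B$, which for fixed $K$ converges to $G_{K,U}$.

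An oracle who knows $U$ and $\tau$, and runs $\mathcal M_n$ on all records, reports an interval of length
$$w_n=\big(U^{-1}(1-\alpha/2)-U^{-1}(\alpha/2)\big)/\tau_n .$$

**Corollary 3.3.** *In the setting of Theorem 3.2(c), suppose that the $\alpha/2$ and $1-\alpha/2$ quantiles of $U$ are unique. Then for every $\xi>0$,*
$$\lim_{\eta\to0}\limsup_{n\to\infty}\mathbb P\Big(\big||I_n|/w_n-1\big|>\xi\Big)=0 .$$

*Proof.* By Markov's inequality, $\|\hat F-F_N\|\le\sqrt\eta$ with probability at least $1-\sqrt\eta-o(1)$. On this event, for small $\eta$ and large $n$, Pólya's theorem places $\tau_N\hat F^{-1}(p)$ between $U^{-1}(p-2\sqrt\eta)$ and $U^{-1}(p+2\sqrt\eta)$ for $p\in\{\alpha/2,1-\alpha/2\}$. The function $U^{-1}$ is continuous at these two points, and $\tau_N/\tau_n\to(1-\eta)^\beta$. ∎

**Validity without a limiting distribution** Some estimators satisfy (1) but have no limit. An example is a noisy mean of discrete records rounded to $\lceil\frac12\log_2k\rceil$ binary digits, whose bias can oscillate on the scale $k^{-1/2}$. For such estimators we use all the pilot sizes up to $m$. Define
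$$\hat\rho_k(C)=\frac1L\,\#\big\{i\le L:\ |Y_{k,i}-\bar\theta|>C\,|Y_{k,i}-Y'_{k,i}|\big\}.$$
Let $\hat C$ be the smallest positive integer $C$ such that $\hat\rho_k(C)\le\alpha$ for all $k$ with $C\le k\le m$. It exists because the condition is vacuous for $C>m$.

**Theorem 3.4.** *Suppose that $\mathcal M$ has tight, non-degenerate error at some unknown rate $\tau$. In the split design, the interval $\tilde\theta\pm\hat C\,|\tilde\theta-\tilde\theta'|$ is asymptotically valid and has length $O_p(1/\tau_N)$.*

This interval is a post-processing of the outputs in Theorem 3.1. The proof is in Appendix A.3.

## 4 Limits of adapting to the rate

With a known rate, `PrivSub` estimates the sampling distribution consistently. We show that this is impossible at an unknown regularly varying rate, even for a natural $\tau_n$-consistent mechanism.

**Threshold estimation** Let $\mathcal R$ be the set of continuous, strictly increasing functions $r:[0,1]\to[-\frac12,\frac12]$ that have a zero $\theta_r\in(0,1)$ and satisfy
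$$\lim_{x\downarrow0}\frac{r(\theta_r+ux)}{r(\theta_r+x)}=u\qquad\text{for all }u\in\mathbb R.\tag{3}$$
Let $\mathcal R_0\subset\mathcal R$ consist of those that are linear near $\theta_r$. Under $P_r$, a record is $(X,Y)$ with $X\sim\mathrm{Unif}[0,1]$, $Y\in\{\pm1\}$ and $\mathbb E[Y\mid X]=r(X)$. The target is $\theta_r$.

Put $R_k(t)=\sum_{i\le k}Y_i\mathbf 1\{X_i\le t\}$, and let $\mathcal M_k$ have density proportional to $e^{-\varepsilon R_k(t)/4}$ on $[0,1]$. Since $R_k$ has sensitivity $2$, this exponential mechanism is $\varepsilon$-DP [15].

**Lemma 4.1.** *For every $r\in\mathcal R$, the estimator $\mathcal M$ has a continuous limit at a regularly varying rate, and is $\tau_n$-consistent for the smallest minimizer of $R_n$. For $r\in\mathcal R_0$, the rate is a constant multiple of $n^{1/3}$.*

**Theorem 4.2.** *Let $I_n$ be any intervals computed from $n$ records, possibly randomized and not necessarily private. Suppose that for each $r\in\mathcal R_0$ there is a constant $C_r$ with*
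$$\mathbb P_r\big(|I_n|\le C_rn^{-1/3}\big)\to1 .$$
*Then there is an $r\in\mathcal R$ with $\liminf_n\mathbb P_r(\theta_r\in I_n)=0$.*

Hence any rate-estimation method that recovers the oracle length at polynomial rates fails completely at some regularly varying rate. The intervals of Theorem 3.2 escape this conclusion because their normalized length is bounded in probability but not by a constant.

**Corollary 4.3.** *Fix $c\in(0,1]$ and let $N=\lceil cn\rceil$. No random CDF $\hat F$ computed from $n$ records satisfies $\|\hat F-F_N\|\xrightarrow{p}0$ for all $r\in\mathcal R$.*

*Proof.* Otherwise, form the interval of step 5 from $\hat F$ and an output of $\mathcal M_N$. By Lemma 4.1 and Pólya's theorem, its coverage tends to $1-\alpha$ for every $r$. With probability tending to one, its length is at most $(U^{-1}(1-\alpha/4)-U^{-1}(\alpha/4))/\tau_N$. This contradicts Theorem 4.2. ∎

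So the bound $\eta$ in Theorem 3.2(c) cannot be replaced by $0$. Without regular variation it cannot even be made small.

**Claim 4.4.** *There are an $\varepsilon$-DP estimator and a family of distributions, each giving a continuous limit at a rate of order $\sqrt k$, with the following property. For every sequence $N=N(n)\in[n/2,n]$ and every $\hat F$ computed from $n$ records, some member of the family has $\limsup_n\mathbb E\|\hat F-F_N\|\ge0.04$.*

The proofs are in Appendix B. Transferring a length bound to nearby distributions is a familiar step in lower bounds for adaptive CIs, as in Low [16]. Theorem 4.2 iterates it to produce a single bad distribution whose rate is still regularly varying.

## 5 Discussion

A continuous limiting distribution for the private estimator is enough for valid and tight private CIs. Neither the rate nor the size of the noise needs to be known. For regularly varying rates, the price of not knowing the rate can be made arbitrarily small but cannot be removed. The accuracy proofs never use privacy, so they apply to non-private estimators too.

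The results have some limitations. As in [1], the guarantees are pointwise and asymptotic. We chose the pilot sizes to keep the proofs short, and have not tuned or tested them at practical sample sizes. The pilot calls the estimator on small blocks, so Theorem 3.1 does not give privacy parameters that shrink with $n$. Finally, limits with atoms are covered only when the rate is known (Remark A.2).

## A Complementary claims and missing proofs

### A.1 Consistency of the pilot

Let $\mathcal E_n$ be the event that, for every $k\le L$, the empirical CDFs of $(Y_{k,i})_{i\le L}$ and of $(|Y_{k,i}-Y'_{k,i}|)_{i\le L}$ are within $L^{-1/4}$ of their population versions. By the DKW inequality, $\mathbb P(\mathcal E_n^c)\le4Le^{-2\sqrt L}\to0$.

**Lemma A.1.** *Under (1), $m\xrightarrow{p}\infty$ and $\tau_m(\bar\theta-\theta^*)\xrightarrow{p}0$.*

*Proof.* Let $\phi_k(t)=\mathbb E\exp(-\tau_k|E_k-E'_k|/t)$, and let $\hat\phi_k(t)$ be the corresponding average over the pilot pairs of size $k$. The integrand is a monotone function of the gap with values in $[0,1]$. So on $\mathcal E_n$,
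$$|\hat\phi_k(t)-\phi_k(t)|\le L^{-1/4}\qquad\text{for all }k\le L,\ t>0.\tag{4}$$
By (1), there are $c\in(0,1)$ and $k_0$ such that $\phi_k(c)<1/3$ and $\phi_k(1/c)>2/3$ for all $k\ge k_0$. For large $n$, on $\mathcal E_n$, we then have $\hat\phi_k(c)<1/2<\hat\phi_k(1/c)$ for $k_0\le k\le L$. Thus $\tau_k\hat s_k$ is the unique solution of $\hat\phi_k=1/2$, and
$$c\le\tau_k\hat s_k\le1/c\qquad(k_0\le k\le L).$$

Fix $k\ge k_0$. Since $\tau_L\to\infty$, for large $n$ we have on $\mathcal E_n$
$$\hat s_k\ge c/\tau_k\ge(c\tau_L)^{-1/2}\ge\sqrt{\hat s_L},$$
so $m\ge k$. This proves $m\xrightarrow{p}\infty$. On the same event,
$$1/(c\tau_m)\ge\hat s_m\ge\sqrt{\hat s_L}\ge\sqrt{c/\tau_L},$$
so $\tau_m/\tau_L\le c^{-3/2}\tau_L^{-1/2}\to0$. Finally, $\tau_L(\bar\theta-\theta^*)=O_p(1)$ by (1). ∎

**Proof of Theorem 3.2(a).** For each $t>0$, $\phi_k(t)\to\mathbb Ee^{-|Z-Z'|/t}$. This limit is strictly increasing in $t$, and equals $1/2$ at $t=1$ by (2). For any $\gamma\in(0,1)$, (4) and $m\xrightarrow{p}\infty$ therefore give $\hat\phi_m(1-\gamma)<1/2<\hat\phi_m(1+\gamma)$ with probability tending to one. Hence $\tau_m\hat s_m\xrightarrow{p}1$.

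Write $U_k(x)=F_k(x/\tau_k)$. The event $\mathcal E_n$ is uniform in the size and in the argument of the CDF, so on it
$$\sup_x\Big|\hat U(x)-U_m\big(\tau_m\hat s_m\,x+\tau_m(\bar\theta-\theta^*)\big)\Big|\le L^{-1/4}.\tag{5}$$
By Pólya's theorem, $\|U_m-U\|\xrightarrow{p}0$. The coefficients of the affine map in (5) tend to $(1,0)$ in probability, so a second application of Pólya's theorem finishes the proof. ∎

**Remark A.2 (Known rate, arbitrary limit).** If $\tau$ is known, take a deterministic $m\to\infty$ with $m\le L$ and $\tau_m/\tau_L\to0$, and replace $\hat s_m$ by $1/\tau_m$. Then (5) gives $\hat U(x)\xrightarrow{p}U(x)$ at every continuity point of an arbitrary limit $U$. So the pointwise conclusion of [1, Theorem 3.3] also holds without $\tau_n$-consistency.

### A.2 Proof of Theorem 3.2(b) and (c)

**Lemma A.3.** *Let $U$ be continuous and satisfy (2).*

1. *For each $j\ge0$, $G_{j,U}$ is continuous.*
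2. *If $\|V_n-U\|\to0$, then $\|G_{j,V_n}-G_{j,U}\|\to0$ and $\Delta_j(V_n)\to\Delta_j(U)$ for each $j\ge0$.*
3. *$\Delta_j(U)\to0$ as $j\to\infty$.*

*Proof.* (1) For $j\ge1$, $Z$ is atomless and independent of $S_j$. For $j=0$, $Z/S_0=(\log2)Z/|Z-Z'|$ almost surely. Given $Z\ne0$, each value of this ratio is attained by at most two values of $Z'$.

(2) Under $U$, all gaps are positive almost surely. By the continuous mapping theorem, the law of $(Z,S_j)$ under $V_n$ converges to its law under $U$. Part 1 and Pólya's theorem give $\|G_{j,V_n}-G_{j,U}\|\to0$. The function
$$e_j(t)=\sup_x|G_{j,U}(x/t)-U(x)|$$
is bounded and continuous on $(0,\infty)$. Therefore $\Delta_j(V_n)=\mathbb E_{V_n}e_j(S_j)+o(1)\to\mathbb E_Ue_j(S_j)=\Delta_j(U)$.

(3) By (2), the law of large numbers and monotonicity in $t$, we have $s(D_1,\dots,D_j)\xrightarrow{p}1$. Hence $S_j\xrightarrow{p}1$ and $\|G_{j,U}-U\|\to0$. It follows that
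$$\Delta_j(U)\le\|G_{j,U}-U\|+\mathbb E\|U(\cdot/S_j)-U\|\to0.\qquad∎$$

**The number of pairs is bounded.** In the split design, $K=0$; put $K^*=0$. In the extrapolation design, Lemma A.3(3) gives a $K^*\ge1$ with $\Delta_{K^*}(U)<\eta$. Theorem 3.2(a) and Lemma A.3(2) give $\Delta_j(\hat U)\xrightarrow{p}\Delta_j(U)$ for each $j$. Hence, in that design,
$$\mathbb P\big(K\le K^*\text{ and }\Delta_K(U)\le\eta\big)\to1.\tag{6}$$
In both designs only finitely many values of $K$ matter, so
$$\|G_{K,\hat U}-G_{K,U}\|\xrightarrow{p}0.\tag{7}$$

**The rate cancels.** Step 4 uses fresh records, so given the pilot, the law of $(\tilde\theta,B)$ depends only on $K$. When step 4 is run with a fixed value $K=j$, we claim that
$$\big(\tau_N(\tilde\theta-\theta^*),\ \tau_NB\big)\xrightarrow{d}(Z,S_j),\tag{8}$$
where the right side is formed from $V=U$. For the split design this follows from independence and from the continuity and homogeneity of $s$. For the extrapolation design, write
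$$\tau_NB=\frac{(\tau_{N_1}B_1)^2}{\tau_{N_2}B_2}\cdot\frac{\tau_N\,\tau_{N_2}}{\tau_{N_1}^2}.$$
The first factor converges in distribution to $S_j$ and is independent of $\tilde\theta$. Since $Q$ is fixed, the second tends to $Q^{-2\beta}/(Q^{-\beta})^2=1$. This proves (8).

**Coverage and length.** Put $E=\tilde\theta-\theta^*$. By (8) and Lemma A.3(1), $G_{j,U}(E/B)\xrightarrow{d}\mathrm{Unif}[0,1]$ for each fixed $j$. Summing over the values $j\le K^*$ of $K$ and using (7) gives $\hat F(E)\xrightarrow{d}\mathrm{Unif}[0,1]$. Now
$$\{\alpha/2\le\hat F(E)<1-\alpha/2\}\subseteq\{\theta^*\in I_n\}\subseteq\{\hat F(E)\ge\alpha/2,\ \hat F(E-)\le1-\alpha/2\}.$$
By (7), the largest jump of $\hat F$ is $o_p(1)$. So the coverage tends to $1-\alpha$. The two quantiles of $G_{K,\hat U}$ are $O_p(1)$ by (7), and $\tau_NB=O_p(1)$ by (8). Thus $|I_n|=O_p(1/\tau_N)$.

**Approximation of the sampling distribution.** By (7) and $\|U_N-U\|\to0$,
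$$\|\hat F-F_N\|=\sup_x\big|G_{K,\hat U}\big(x/(\tau_NB)\big)-U_N(x)\big|=e_K(\tau_NB)+o_p(1).$$
All terms are bounded. For each fixed $j$, (8) gives $\mathbb Ee_j(\tau_NB)\to\Delta_j(U)$. Together with (6), this yields $\limsup\mathbb E\|\hat F-F_N\|\le\eta$. ∎

### A.3 Proof of Theorem 3.4

Let $\rho_k(C)=\mathbb P(|E_k|>C|E_k-E_k'|)$. The pilot is independent of $(\tilde\theta,\tilde\theta')$, so the probability of missing $\theta^*$ is $\mathbb E\rho_N(\hat C)$.

**$\hat C$ is bounded.** By (1), choose $t$ and $k_0$ such that the bracket in (1) is at most $\alpha/2$ for all $k\ge k_0$. Fix an integer $C^*\ge\max\{k_0,t(t+1)\}$. Work on $\mathcal E_n\cap\{\tau_m|\bar\theta-\theta^*|\le1\}$, whose probability tends to one by Lemma A.1, and let $C^*\le k\le m$.

Since $\tau_k\le\tau_m$, any pair with $\tau_k|Y_{k,i}-\theta^*|\le t$ and $\tau_k|Y_{k,i}-Y'_{k,i}|>1/t$ satisfies
$$|Y_{k,i}-\bar\theta|\le(t+1)/\tau_k\le C^*|Y_{k,i}-Y'_{k,i}|.$$
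So $\hat\rho_k(C^*)\le\alpha/2+3L^{-1/4}\le\alpha$ for large $n$. Hence $\mathbb P(\hat C\le C^*)\to1$, which also gives the length bound.

**Values that undercover are rejected.** Call $C$ *bad* if $\limsup_k\rho_k(C)>\alpha$. For a bad $C$, fix $k\ge C$ with $\rho_k(C)>\alpha$, and then fix $\gamma>0$ with
$$\mathbb P\big(|E_k|-\gamma>C|E_k-E_k'|\big)>\alpha .$$
With probability tending to one, $k\le m$ and $|\bar\theta-\theta^*|\le\gamma$. By the law of large numbers, $\hat\rho_k(C)>\alpha$ with probability tending to one as well. So $\mathbb P(\hat C=C)\to0$.

Thus, with probability tending to one, $\hat C$ lies in the finite set of values $C\le C^*$ that are not bad. It follows that $\limsup\mathbb E\rho_N(\hat C)\le\alpha$. ∎

## B Proofs of the lower bounds

### B.1 Proof of Lemma 4.1

The argument is standard cube-root asymptotics [17], adapted to (3). We use two published results.

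- For a two-sided standard Brownian motion $W$, the process $W(u)+u^2/2$ has an almost surely unique minimizer, and this minimizer has a density [17, 18].
- If $H_k$ is the empirical CDF of $k$ draws from a continuous CDF $H$, the sample can be coupled with a Brownian bridge $\mathbb B$ so that $\|k(H_k-H)-\sqrt k\,\mathbb B\circ H\|=O_p(\log k)$ [19].

**The rate.** Write $\theta=\theta_r$ and $f(x)=x\,r(\theta+x)^2$ for $x\ge0$. This function is continuous and strictly increasing, and by (3), $f(ux)/f(x)\to u^3$ as $x\downarrow0$. For large $k$, set $a=a_k=f^{-1}(1/k)$. Then $1/a_k$ is increasing and regularly varying with index $1/3$. For $r\in\mathcal R_0$ it is eventually proportional to $k^{1/3}$.

**Gaussian approximation.** Apply the coupling to the variables $Y_iX_i$, whose CDF satisfies
$$H(t)-H(0)=\int_0^t\frac{1+r}2,\qquad H(0)-H(-t)=\int_0^t\frac{1-r}2 .$$
Write $\mathbb B(p)=\mathbb W(p)-p\mathbb W(1)$ for a Brownian motion $\mathbb W$. The process $W(t)=\mathbb W(H(t))-2\mathbb W(H(0))+\mathbb W(H(-t))$ has independent increments and variance $t$, so it is a standard Brownian motion. Since $R_k(t)$ is the number of $Y_iX_i$ in $(0,t]$ minus the number in $[-t,0)$, uniformly in $t$,
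$$R_k(t)=\big(k-\sqrt k\,\mathbb W(1)\big)\int_0^tr+\sqrt k\,W(t)+O_p(\log k).$$
We have $\sqrt{ka}\;r(\theta+a)=1$ and $\sqrt{ka}=k^{1/3+o(1)}$. So, uniformly over $u$ with $\theta+au\in[0,1]$,
$$\Xi_k(u):=\frac{R_k(\theta+au)-R_k(\theta)}{\sqrt{ka}}=(1+o_p(1))A_k(u)+W_k(u)+o_p(1).$$
Here $W_k$ is a two-sided standard Brownian motion, extended to all of $\mathbb R$, and
$$A_k(u)=\int_0^u\frac{r(\theta+av)}{r(\theta+a)}\,dv .$$
By (3) and monotonicity, $A_k(u)\to u^2/2$ locally uniformly. Each $A_k$ is convex with $A_k(0)=0$, so for large $k$ we have $A_k(u)\ge|u|/3$ whenever $|u|\ge1$.

**Near-minimizers.** Let $\hat u$ satisfy $\Xi_k(\hat u)\le\inf\Xi_k+o_p(1)$. Since $\Xi_k(0)=0$ and $W_k(u)/|u|\to0$ as $|u|\to\infty$, the lower bound on $A_k$ gives $\hat u=O_p(1)$. On compact sets, $\Xi_k$ is uniformly within $o_p(1)$ of $W_k(u)+u^2/2$. The latter process has a law not depending on $k$, continuous paths, and a unique minimizer $u_k^*$. Hence $\hat u-u_k^*\xrightarrow{p}0$.

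The function $R_k$ is constant on $k+1$ intervals, all of length at least $k^{-3}$ with probability $1-O(1/k)$. On that event, the mechanism returns a point with $R_k>\min R_k+(16/\varepsilon)\log k$ with probability at most $k^3\cdot k^{-4}$. So both $\mathcal M_k$ and the smallest minimizer of $R_k$ equal $\theta+a_k(u_k^*+o_p(1))$, which proves the lemma. ∎

### B.2 Proof of Theorem 4.2

For $r,r'$ with values in $[-\frac12,\frac12]$, we have $\chi^2(P_{r'}\|P_r)=\int(r'-r)^2/(1-r^2)\le2\|r'-r\|_2^2$. By tensorization and the Cauchy–Schwarz inequality, any event $A$ determined by $n$ records and independent randomness satisfies
$$|\mathbb P_{r'}(A)-\mathbb P_r(A)|\le\Big[\mathbb P_r(A)\big(e^{2n\|r'-r\|_2^2}-1\big)\Big]^{1/2}.\tag{9}$$

We proceed in stages. Each stage flattens $r$ gradually near its zero, by a change that (9) shows cannot make the interval longer. It then moves the zero inside the flat region, by more than the interval's length.

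We construct $r_j=g_j\circ\psi_j\in\mathcal R_0$ and integers $1=n_0<n_1<\cdots$ with the following properties:

- $g_j$ is odd, continuous, strictly increasing and linear near $0$, with $|g_j(y)|\le|y|$;
- $\psi_j$ is a $C^1$ map of $[0,1]$ onto $[-\frac12,\frac12]$ with $\|\psi_j'-1\|\le\frac12-2^{-j}$, and $\psi_j(x)=x-\theta_j$ near its zero $\theta_j$.

Start with $g_1(y)=y$ and $\psi_1(x)=x-\frac12$. Fix a $C^1$ function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and has $|\zeta'|\le2$.

**Constants of stage $j$.** Let $C=\max\{1,C_{r_j}\}$ and $\Lambda=2^{j+3}Cj$. Choose $\kappa\in(0,1)$ with $e^{8\Lambda^3\kappa^2}-1\le j^{-2}$, and put $\Gamma=3\Lambda\kappa^{-j}$. None of these depends on $n$.

Let $h=n^{-1/3}$, where $n>n_{j-1}$ is so large that $g_j$ is linear on $[-\Gamma h,\Gamma h]$, that $\psi_j(x)=x-\theta_j$ on $[\theta_j-\Gamma h,\theta_j+\Gamma h]\subset(0,1)$, and that
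$$2\Gamma h\le 2^{-j}/(3n_{j-1}).\tag{10}$$

**Flattening.** Define
$$g_{j+1}(y)=g_j(y)\cdot\min\Big\{1,\ \max\big\{\kappa,\ (|y|/(\Gamma h))^{1/j}\big\}\Big\},\qquad r^\circ=g_{j+1}\circ\psi_j .$$
Then $g_{j+1}$ is linear with slope at most $\kappa$ on $[-3\Lambda h,3\Lambda h]$. The functions $r^\circ$ and $r_j$ differ by at most $\Gamma h$, on an interval of length $2\Gamma h$. So $n\|r^\circ-r_j\|_2^2\le2\Gamma^3$.

By (9) and the hypothesis at $r_j$, we have $\mathbb P_{r^\circ}(|I_n|>Ch)\to0$ as $n\to\infty$. Fix $n=n_j$ large enough that this probability is at most $1/j$.

**Moving the zero.** For $i=1,\dots,j$, define
$$\psi^{(i)}(x)=\psi_j(x)-2Cih\,\zeta\Big(\frac{x-\theta_j}{\Lambda h}\Big),\qquad r^{(i)}=g_{j+1}\circ\psi^{(i)}.$$
The derivative of $\psi_j$ changes by at most $4Cj/\Lambda=2^{-j-1}$. Since $2Ci<\Lambda$, the zero of $\psi^{(i)}$ is $\theta^{(i)}=\theta_j+2Cih$, and $\psi^{(i)}(x)=x-\theta^{(i)}$ near it.

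The functions $r^{(i)}$ and $r^\circ$ differ only where $|x-\theta_j|\le2\Lambda h$. There both $|\psi_j|$ and $|\psi^{(i)}|$ are at most $3\Lambda h$, so the difference is at most $\kappa\Lambda h$. Hence $n\|r^{(i)}-r^\circ\|_2^2\le4\Lambda^3\kappa^2$. By (9) and the choice of $\kappa$, probabilities under $r^{(i)}$ and $r^\circ$ differ by at most $1/j$.

The intervals $J_i=[\theta^{(i)}-h/3,\ \theta^{(i)}+h/3]$ are more than $Ch$ apart, so an interval of length at most $Ch$ meets at most one of them. Some $i$ therefore has $\mathbb P_{r^\circ}(I_n\cap J_i\ne\emptyset)\le2/j$. Set $\psi_{j+1}=\psi^{(i)}$ for this $i$. The listed properties are preserved, and
$$\mathbb P_{r_{j+1}}\Big(I_{n_j}\cap\big[\theta_{j+1}-\tfrac13n_j^{-1/3},\ \theta_{j+1}+\tfrac13n_j^{-1/3}\big]\ne\emptyset\Big)\le\frac3j.\tag{11}$$

**The limit lies in $\mathcal R$.** Stage $j$ changes each of $g_j$, $\psi_j$, $r_j$ and $\theta_j$ by at most $2\Gamma h$, which is summable by (10). The changes in $\psi_j'$ are also summable. So $\psi_j\to\psi$ in $C^1$ with $\frac12\le\psi'\le\frac32$, and $g_j\to g$ and $r_j\to r=g\circ\psi$ uniformly. The zero of $\psi$ is $\theta_r=\lim\theta_j\in(0,1)$.

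Write $g(y)=y\,\ell(|y|)$. The zones $[3\Lambda h,\Gamma h]$ of the successive stages have disjoint interiors and shrink to $0$, and each $y>0$ is affected by finitely many stages. So $\ell$ is positive, continuous and non-decreasing on $(0,\frac12]$, and $r$ is strictly increasing.

The derivative $d\log\ell/d\log y$ equals $1/j$ inside the $j$-th zone and $0$ between zones, so it tends to $0$ as $y\downarrow0$. Consequently $\ell(y')/\ell(y)\to1$ whenever $y\downarrow0$ and $y'/y$ converges to a positive number. Since $\psi(\theta_r+ux)/\psi(\theta_r+x)\to u$, condition (3) holds, and $r\in\mathcal R$.

**Coverage at the limit.** Summing (10) over the stages after $j$ gives
$$\|r-r_{j+1}\|\le\frac1{3n_j},\qquad|\theta_r-\theta_{j+1}|\le\frac1{3n_j}\le\tfrac13n_j^{-1/3}.$$
By (9) and (11),
$$\mathbb P_r(\theta_r\in I_{n_j})\le\frac3j+\big(e^{2/(9n_j)}-1\big)^{1/2}\to0.\qquad∎$$

### B.3 Proof of Claim 4.4

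Let $b=\frac12\log2$ and $\mu=(\mu_j)_{j\ge0}$ with $\mu_j\in\{0,b\}$. Under $P_\mu$, a record is a sequence of independent signs $\omega(j)$ with means $\mu_j2^{-j/2}$, and $\theta^*=0$. For $2^j\le k<2^{j+1}$, set
$$\mathcal M_k=2^{-j/2}\exp\Big(2^{-j/2}\Big[\sum_{i\le2^j}\omega_i(j)+\mathrm{Lap}(2/\varepsilon)\Big]\Big),\qquad\tau_k=2^{j/2}e^{-\mu_j}.$$
This mechanism is $\varepsilon$-DP. The rate is non-decreasing and lies in $[\sqrt k/2,\sqrt k]$. By the central limit theorem, $\tau_k\mathcal M_k$ converges to the standard lognormal law.

Let $j$ satisfy $2^j\le N<2^{j+1}$, so that $n<2^{j+2}$. Fix all coordinates of $\mu$ except $\mu_j$. The two resulting laws of the dataset have $\chi^2$ divergence at most $(1+b^22^{-j})^n-1\le e^{4b^2}-1$. Their total variation distance is therefore at most $\frac12(e^{4b^2}-1)^{1/2}<0.4$.

The two versions of $F_N$ do not depend on the other coordinates, and their distance in $\|\cdot\|$ tends to $2\Phi(b/2)-1>0.137$, where $\Phi$ is the standard normal CDF. By the triangle inequality, for large $n$ the average of the two values of $\mathbb E\|\hat F-F_N\|$ is at least $\frac12\cdot0.6\cdot0.137>0.04$.

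Now draw the $\mu_j$ independently and uniformly from $\{0,b\}$. The risk averaged over $\mu$ exceeds $0.04$ for all large $n$, and the risk is bounded by $1$. The reverse Fatou lemma gives a fixed $\mu$ with $\limsup_n\mathbb E\|\hat F-F_N\|\ge0.04$. ∎
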